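\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[normalem]{ulem}
\usepackage[colorlinks,linkcolor=red,citecolor=magenta]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\dv}{div}
\newcommand{\dn}[1]{\|#1\|_{\mathrm{div}}}
\newcommand{\proofstep}[1]{\par\medskip\noindent\uline{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
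\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Correcting Pre-training Errors in Diffusion Models\\ with Score Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Post-training methods for diffusion models often add an estimated score difference to the drift of a pre-trained sampler. Standard guarantees for this step either assume that the pre-trained drift is exact for some distribution, or carry its error $\varepsilon$ into the final bound. We show that score differences correct this error, and we find the exact order of the correction. For every target and every dimension, $k$ rounds of discriminator guidance give total variation error $O(\varepsilon^{\min\{k+1,m\}}+\delta)$. Here $\varepsilon$ is measured in the $m$-th moment along a path, and $\delta$ is the $L^2$ error of the estimated score differences. The constant depends only on $k$, and a matching lower bound holds for all $k$ and $m$. Under the usual $L^2$ assumption, one round thus replaces $\varepsilon$ by $\varepsilon^2$. When $\varepsilon$ is of constant size, the iteration can diverge even with exact score differences. For this regime we give a variant that classifies the sampler's own intermediate states and smooths the classifier by Sobolev regularization. It converges from pre-training errors of any finite size. It has no regularization bias at any fixed penalty weight, and it needs only small excess risk in its two training problems.
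\end{abstract}

\section{Introduction}
The score difference between a target law $q$ and a source law $p$ is the vector field $h_t=\nabla\log q_t-\nabla\log p_t$, where $q_t$ and $p_t$ are the noised densities. It can be estimated from a classifier, without estimating either score. Transfer learning \cite{ouyang} and discriminator guidance \cite{kim} both add such an estimate $\widehat h$ to a pre-trained drift $b$:
\begin{equation}\label{eq:addon}
\dd Z_t=b_t(Z_t)\,\dd t+\widehat h_t(Z_t)\,\dd t+\dd B_t .
\end{equation}
Xie, Blanchet and Xu \cite{xbx} take this form as the common description of post-training, and prove convergence rates for a Sobolev-regularized estimator of $h$. We ask what an accurate score difference does for the generated samples when $b$ itself is wrong.

If $b$ is the exact drift for $p$, then $b+h$ is the exact drift for $q$. In general, however, a trained network is not the exact drift of any law. If $b$ has error $\varepsilon$ and $\widehat h$ has error $\delta$, Girsanov's theorem bounds the sampling error by $O(\varepsilon+\delta)$. This bound cannot explain why discriminator guidance improves a model, because the unguided model already achieves $O(\varepsilon)$. A better estimate of the drift error would not help: a part of size $\varepsilon$ can survive every gradient correction.

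We show that the sampling error falls even though the drift error does not. Write $p^{(k)}$ for the output law after $k$ rounds. Each round estimates the score difference between the target and the current output, and adds it to the drift. Our results are as follows.
\begin{itemize}
\item \emph{Each round gains one order} (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). If the pre-training error has $m$-th moment at most $\varepsilon^m$, then
\[
\TV(p^{(k)},q)\le C_k\big(\varepsilon^{\min\{k+1,m\}}+\delta\big).
\]
There is no assumption on $q$, no smoothness assumption on the networks, and no dependence on the dimension.
\item \emph{This order is exact} for all $k$ and $m$, and for errors of constant size the iteration can diverge (Theorem~\ref{thm:lower}).
\item \emph{A Sobolev-regularized variant converges globally} (Theorem~\ref{thm:global}). The penalty acts as a preconditioner, so its weight need not tend to zero. The guarantee uses only the excess cross-entropy of the classifiers and the excess risk of a penalized regression.
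\end{itemize}
These theorems convert training errors into sampling errors. They do not assert that a particular network class makes the training errors small. Corollary~\ref{cor:sample} gives a finite-sample bound in terms of approximation error.

\paragraph{Closely related literature.}
Two lines of work are closest: guarantees for guided diffusion samplers, and particle methods driven by classifiers.

Kim et al.\ \cite{kim} introduced discriminator guidance and proved that it is exact when the evidence lower bound of the pre-trained model is tight. This amounts to assuming that the network is the score of its own noised output. Verine et al.\ \cite{verine} make the same assumption to show that small cross-entropy does not ensure good guidance, and then regress on the drift error directly. Husain et al.\ \cite{husain} study the generalization of discriminator refinement through duality. The estimation of guidance terms is analyzed in \cite{xbx,chang,sahu}. Sampling bounds built on Girsanov's theorem, as in \cite{chen}, keep the pre-training error at first order. Recent work goes beyond path-space bounds for unguided samplers \cite{giap,khelifa}; in particular, Khelifa et al.\ \cite{khelifa} show that divergence-free errors do not affect the marginals. A model can also be reweighted exactly, by rejection or by a Doob transform computed on its own trajectories, but these are different algorithms from the one in \cite{kim}. To our knowledge, no earlier result shows that adding a score difference raises the order of the pre-training error. The mechanism resembles defect correction in numerical analysis \cite{stetter}.

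Moving samples along the gradients of repeatedly retrained classifiers appears in \cite{johnson}, and with a gradient penalty in Sobolev descent \cite{mroueh}. Tian et al.\ \cite{tian} prove global convergence of Sobolev descent under a source condition along its trajectory. Oertell et al.\ \cite{oertell} retrain a classifier on the guided sampler's own states in order to reach a reward tilt of the pre-trained law. Theorem~\ref{thm:global} targets the data law, and needs neither a source condition along the iterates nor a functional inequality.

\section{Problem setup and proposed method}\label{sec:setup}
Our goal is to bound the output error of \eqref{eq:addon} without assuming that $b$ is an exact drift. Throughout, $C,c>0$ are universal constants, and subscripts indicate other dependence. We write $|\nu|$ for the total mass of the variation of a signed measure, and $\TV(p,q)=|p-q|/2$.

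\paragraph{Noising model.}
Time runs from noise at $t=0$ to data at $t=1$. For a probability measure $\nu$ on $\R^d$, let $F^\nu$ be the law of a Brownian bridge $Z$ from $0$ to a random endpoint $X\sim\nu$. Let $\nu_t$ be the density of
\[
Z_t\overset{\mathrm{law}}{=}tX+\sqrt{t(1-t)}\,\xi,\qquad \xi\sim\cN(0,I_d).
\]
Then $Z_t/\sqrt t$ is the variance-preserving forward model with signal coefficient $\sqrt t$. Under $F^\nu$,
\[
\dd Z_t=b^\nu_t(Z_t)\,\dd t+\dd B_t,\qquad Z_0=0,\qquad b^\nu_t(z):=z/t+\nabla\log\nu_t(z).
\]
This is the usual reverse-time SDE in F\"ollmer's parametrization \cite{follmer}. We call $b^\nu$ the exact drift for $\nu$. The score difference is $\nabla\log(q_t/p_t)=b^q_t-b^p_t$. If early stopping is used, $q$ denotes the early-stopped target.

\paragraph{Samplers.}
A \emph{drift} is a progressively measurable $\R^d$-valued functional $b$ such that, along almost every Brownian path, $\int_0^t|b_s|^2\dd s<\infty$ for all $t<1$. Its sampler runs $\dd Z_t=b_t\,\dd t+\dd B_t$ from $Z_0=0$ and returns $\lim_{t\to1}Z_t$. It returns $0$ if $\int_0^t|b_s|^2\dd s$ explodes before time $1$ or the limit does not exist. We denote the output law by $\Out(b)$.

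A Gaussian initialization at a finite noise level corresponds to setting $b=0$ on an initial interval. An Euler scheme corresponds to freezing $b$ on a grid. Initialization and discretization errors are therefore special cases of drift errors.

\paragraph{Error measures.}
Fix the target $q$, let $Q:=F^q$, and write $\E$ for expectation under $Q$. For a drift $v$ and $r\ge1$, define
\[
\cA(v):=\Big(\int_0^1|v_t|^2\dd t\Big)^{1/2},\qquad
\|v\|_r:=\big(\E\,\cA(v)^r\big)^{1/r},\qquad
\cM_r(v):=\E\min\{1,\cA(v)\}^r .
\]
Thus $\|b-b^q\|_2^2$ is the usual likelihood-weighted score matching error. Girsanov's theorem and Pinsker's inequality give the baseline
\begin{equation}\label{eq:baseline}
\TV(\Out(b),q)\le\tfrac12\|b-b^q\|_2 .
\end{equation}

\paragraph{Iterated discriminator guidance.}
Start from a pre-trained drift $b^{(0)}$, and let $p^{(j)}:=\Out(b^{(j)})$. Round $j\ge1$ noises samples from $q$ and from $p^{(j-1)}$, estimates their score difference, and adds the estimate to the drift:
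\begin{equation}\label{eq:iter}
h^{(j)}_t:=\nabla\log\frac{q_t}{p^{(j-1)}_t},\qquad b^{(j)}:=b^{(j-1)}+\widehat h^{(j)} .
\end{equation}
One round is the method of \cite{kim}. Any estimator $\widehat h^{(j)}$ is allowed, including that of \cite{xbx}. The pre-training error and the estimation errors are
\[
\zeta_0:=b^{(0)}-b^q,\qquad \zeta_j:=\widehat h^{(j)}-h^{(j)}\quad(j\ge1).
\]
Times at which no guidance is applied count toward $\zeta_j$. The bounds below hold for every realization of the trained networks, so the rounds may share data.

\section{Upper bound analysis}\label{sec:upper}
This section bounds the sampling error after $k$ rounds. The proofs are in Appendix~\ref{app:upper}.

\begin{theorem}[Each round gains one order]\label{thm:upper}
Let $q$ be any probability measure on $\R^d$, let $k\ge1$, and let $b^{(0)},\widehat h^{(1)},\dots,\widehat h^{(k)}$ be any drifts. Put $r_j:=(k+1)/(j+1)$. Then
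\[
\TV(p^{(k)},q)\le (Ck)^{8(k+1)}\sum_{j=0}^k\cM_{r_j}(\zeta_j).
\]
\end{theorem}

The pre-training error enters with exponent $r_0=k+1$. Only the error of the last round enters linearly.

\begin{corollary}\label{cor:upper}
Let $0<\varepsilon\le1$ and $m\ge1$. In (a) and (c), assume $\|\zeta_j\|_2\le\delta$ for $1\le j\le k$.
\begin{enumerate}
\item[(a)] \emph{Refinement.} If $\|\zeta_0\|_m\le\varepsilon$, then
$\TV(p^{(k)},q)\le C_k(\varepsilon^{\min\{k+1,m\}}+\delta)$.
\item[(b)] \emph{Relative accuracy suffices.} The bound in (a) remains true if, for $1\le j\le k$, we only have $\zeta_j=\zeta_j'+\zeta_j''$ with $\cM_{r_j}(\zeta'_j)\le\varepsilon^{r_j}\cM_{r_j}(h^{(j)})$ and $\|\zeta_j''\|_2\le\delta$.
\item[(c)] \emph{Transfer.} Suppose $q\le\Gamma p$, and $b$ is pre-trained on $p$ with $\E_{F^p}\cA(b-b^p)^{k+1}\le\varepsilon^{k+1}$. Let $b^{(0)}=b+\widehat h$, where $\|\widehat h-(b^q-b^p)\|_2\le\delta$. Then
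$\TV(p^{(k)},q)\le C_k(\Gamma\varepsilon^{k+1}+\delta)$.
\item[(d)] \emph{Light-tailed errors.} If $\|\zeta_0\|_r\le\varepsilon\sqrt r$ for all $r\ge1$ and the score differences are exact, then $\TV(p^{(k)},q)\le e^{-k}$ for all $k\le c\,\varepsilon^{-1/9}$.
\end{enumerate}
\end{corollary}

\begin{remark}
(a). With $k=1$ and $m=2$, the corollary gives $\TV(p^{(1)},q)\le C(\varepsilon^2+\delta)$ under the same hypothesis on the pre-trained model as \eqref{eq:baseline}.

\smallskip\noindent
(b). A pre-trained model with $\|\zeta_0\|_{k+1}\le\delta^{1/(k+1)}$ gives the same final rate as an exact one. In this regime, the accuracy of score difference estimation determines the sampling guarantee.

\smallskip\noindent
(c). In part (b) of the corollary, no learner needs relative accuracy better than $\varepsilon$. The errors of the $k+1$ learners multiply.
\end{remark}

\paragraph{Proof outline.}
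Write the current drift as $b^q+w+u$, where $b^q+w$ is the exact drift for the current output. By construction, adding $u$ to $b^q+w$ does not change the output. Exact guidance removes $w$ and leaves $u$. The new error is therefore a mixed second difference:
\[
\Out(b^q+u)-q=\big[\Out(b^q+u)-\Out(b^q)\big]-\big[\Out(b^q+w+u)-\Out(b^q+w)\big].
\]
The proof has three steps. We bound this difference by a product of the sizes of $u$ and $w$. We convert the result into a bound on the next score difference. We then iterate, spending one moment of the pre-training error per round.

We measure sizes along a path. With $B$ the Brownian motion driving $Z$ under $Q$, let
\[
S(v):=\sup_{t<1}\Big|\int_0^tv_s\cdot\dd B_s\Big|+\cA(v).
\]

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $u,w,\zeta$ be drifts with $\Out(b^q+u+w)=\Out(b^q+w)$. Let $G$ be an event on which $S(u),S(w),S(\zeta)<1$. Then
\[
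\Out(b^q+u+\zeta)-q=Uq+\nu,\qquad U(Z_1)=\E[D\mid Z_1],
\]
where $|D|\le C\big(S(\zeta)+S(u)S(w)\big)\one_G$ and $|\nu|\le C\,Q(G^c)$.
\end{lemma}

The remainder $\nu$ collects paths on which the errors are large. It may be singular with respect to $q$, and we control only its mass. The next lemma keeps the dependence on this mass linear, which is needed for the sharp exponent. The splitting is in the spirit of Gundy's decomposition \cite{gundy}.

\begin{lemma}[From laws to score differences]\label{lem:back}
Let $p$ be a probability measure with $p-q=Uq+\nu$, where $U\in L^r(q)$ and $r>1$. Put $r^*:=\max\{r,r/(r-1)\}$. For $0<\theta\le1$,
\[
\E\min\Big\{1,\frac{S(b^p-b^q)}{\theta}\Big\}^r
\le\Big(\frac{Cr^*}{\theta}\Big)^r\|U\|_{L^r(q)}^r+\frac{Cr^*}{\theta}\,|\nu| .
\]
\end{lemma}

\section{Matching lower bound}\label{sec:lower}
This section shows that the exponent in Corollary~\ref{cor:upper}(a) is exact, and that the iteration can fail when the pre-training error is large. The proof is in Appendix~\ref{app:lower}.

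\begin{theorem}[Exact order, and divergence]\label{thm:lower}
Run \eqref{eq:iter} with exact score differences.
\begin{enumerate}
\item[(a)] For all $k\ge1$, $m\ge1$ and $\varepsilon\in(0,1]$, there are a target $q$ and a Markov drift $b^{(0)}$ with $\|\zeta_0\|_m\le\varepsilon$ and
\[
\TV(p^{(k)},q)\ge c_{k,m}\,\varepsilon^{\min\{k+1,m\}} .
\]
The target is a mixture of at most two Gaussians in dimension at most three. For $m<k+1$, the constant does not depend on $k$.
\item[(b)] Let $q=\cN(0,I_2)$ and $\gamma>0$. There is an affine drift with $\|\zeta_0\|_2\le4$ and $\TV(p^{(0)},q)\le\gamma$ such that $\TV(p^{(k)},q)\to1$. If round $j$ instead adds $s_jh^{(j)}$, with arbitrary real weights $s_j\neq0$, the error still increases in every round.
\end{enumerate}
\end{theorem}

{\bf Technical novelties.}
The examples use a rotation that preserves the Gaussian target. The discriminator cannot detect it, but it turns each correction before that correction reaches the output. A small angle leaves a fraction of order $\varepsilon$ of the error in every round. The angle $\pi$ makes the net correction perpendicular to the error. To obtain $\varepsilon^m$, we place this large rotation on a mixture component with weight of order $\varepsilon^m$. The iterates are then no longer explicit, and we show that the components decouple as their distance grows.

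\paragraph{Discussion on optimality.}
The term $\delta$ is also necessary: take $q=\cN(0,1)$, $b^{(0)}=0$, and a constant error $\delta\le1$ in the last round only. Hence the worst-case error of $k$ rounds has order $\varepsilon^{\min\{k+1,m\}}+\delta$. Under an $L^2$ assumption alone, the first round gives all of the worst-case gain. This is a statement about the iteration \eqref{eq:iter}, and not a minimax bound over all algorithms. We have not determined the best growth of $C_k$, or whether the restriction on $k$ in Corollary~\ref{cor:upper}(d) is needed.

\section{Generalization to large errors: on-policy classifiers and Sobolev regularization}\label{sec:global}
Theorem~\ref{thm:lower}(b) shows that large pre-training errors require a change of method. We make two changes. The classifier sees the states that the sampler visits, in place of re-noised outputs. Its predicted probability is then smoothed before it is differentiated. The proofs are in Appendix~\ref{app:global}.

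\paragraph{Proposed learning method.}
Draw training times from the density $\varpi(t):=1/(\pi\sqrt{t(1-t)})$, which corresponds to the cosine noise schedule. Let $\bL$ be the Hilbert space of scalar functions with norm
\[
\|f\|_{\bL}^2:=\int_0^1\E f_t(Z_t)^2\,\varpi(t)\,\dd t .
\]
Let $\bar p^{(j)}_t$ be the density at time $t$ of the sampler with drift $b^{(j)}$. The Bayes classifier between $q_t$ and $\bar p_t^{(j)}$, with balanced labels, is $\eta_t^{(j)}:=q_t/(q_t+\bar p^{(j)}_t)$. Fix any $\lambda>0$. For $j=0,1,\dots$, perform three steps.
\begin{enumerate}
\item \emph{Classify.} Find a measurable $\widehat\eta^{(j)}$ with values in $[0,1]$ whose cross-entropy, averaged over $t\sim\varpi$, exceeds that of $\eta^{(j)}$ by at most $\delta_1^2$.
\item \emph{Smooth.} Find $\widehat f^{(j)}$, bounded and with bounded spatial gradient, that is within $\delta_2^2$ of minimizing
\[
J_\lambda(f):=\|f-\widehat\eta^{(j)}\|_{\bL}^2+\lambda\|\nabla f\|_2^2
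\]
over all weakly differentiable $f$.
\item \emph{Guide.} Set $b^{(j+1)}:=b^{(j)}+2\nabla\widehat f^{(j)}$.
\end{enumerate}
Since $\nabla\eta=\eta(1-\eta)\nabla\log(q_t/\bar p_t)$, the added drift is a smoothed score difference, damped where the classifier is confident. As before, $p^{(j)}=\Out(b^{(j)})$.

\begin{assumption}[Pre-trained sampler]\label{assm}
The drift $b^{(0)}$ is a locally bounded Borel function on $(0,1)\times\R^d$. Its sampler almost surely does not explode and has a limit at $t=1$. Moreover, $\|\zeta_0\|_2<\infty$.
\end{assumption}

For vector fields, let $\langle v,v'\rangle:=\int_0^1\E[v_t(Z_t)\cdot v_t'(Z_t)]\,\dd t$. The weak spatial gradient is a closed, densely defined operator from $\bL$ to this space. Its adjoint is $\nabla^*v=-\dv(q_tv_t)/(\varpi q_t)$. On the domain $\mathcal D$ of $\nabla^*$, define the Hilbert norm
\[
\dn{v}^2:=\|v\|_2^2+\lambda\|\nabla^*v\|_{\bL}^2 .
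\]

\begin{theorem}[Global convergence without regularization bias]\label{thm:global}
Suppose Assumption~\ref{assm} holds. For every target $q$, every $\lambda>0$ and every $k\ge1$,
\[
\Big(\frac2k\sum_{j=0}^{k-1}\TV(p^{(j)},q)^2\Big)^{1/2}
\le\inf_{v\in\mathcal D}\Big\{\|\zeta_0-v\|_2+\frac{\dn v}{\sqrt k}\Big\}
+\frac{2\sqrt k\,\delta_1+2k\,\delta_2}{\sqrt\lambda}.
\]
On the right, $\zeta_0$ may be replaced by $\zeta_0-u$ for any $u\in\mathcal D$ with $\nabla^*u=0$.
\end{theorem}

\begin{remark}
(a). The infimum is at most $\dn{\zeta_0}/\sqrt k$ when $\zeta_0\in\mathcal D$. It tends to zero as $k\to\infty$ in all cases, because $\mathcal D$ is dense. Thus a fixed $\lambda$ leaves no bias, whereas the one-step estimator of \cite{xbx} needs $\lambda\to0$.

\smallskip\noindent
(b). No derivative of $\widehat\eta^{(j)}$ has to be accurate, and the density ratios may be unbounded.

\smallskip\noindent
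(c). The bound applies to the best iterate and to a uniformly chosen one. In the example of Theorem~\ref{thm:lower}(b), the rotation satisfies $\nabla^*u=0$ and does not enter the bound.
\end{remark}

The proof rests on the following inequality: the gradient of the on-policy classifier points against the drift error, by an amount that controls the output error. It is a form of the entropy dissipation identity for two Fokker--Planck equations \cite{brs}, with an entropy chosen to be bounded.

\begin{lemma}[Descent direction]\label{lem:descent}
Let $b$ satisfy Assumption~\ref{assm}, and let $\eta$ be the Bayes classifier between $q_t$ and the marginals of its sampler. Then $\|\nabla\eta\|_2<\infty$ and
\[
\langle b-b^q,\nabla\eta\rangle\le-\tfrac12\TV(\Out(b),q)^2-2\|\nabla\eta\|_2^2 .
\]
\end{lemma}

Sobolev smoothing returns the vector field that represents $\langle\cdot,\nabla\eta\rangle$ in the inner product of $\dn{\cdot}$, that is, a Sobolev gradient \cite{neuberger}. Each exact round therefore decreases the squared norm of the drift error by at least twice the squared output error. The decreases telescope, as in the analysis of Sinkhorn's algorithm \cite{leger}.

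The same target sample can be used in all rounds.

\begin{corollary}[Finite samples]\label{cor:sample}
Let $\cH$ be a finite class of functions with $|f|,|\nabla f|\le M$. Carry out Steps 1 and 2 by empirical risk minimization over $\{1/(1+e^{-f}):f\in\cH\}$ and $\cH$, respectively. Use the same $n$ independently noised target samples throughout, and $n$ fresh simulated states in each round. Let $\Delta_{\cH}$ be the largest, over both steps and the $k$ rounds, of the least excess risk in the class. With probability at least $1-\beta$, Theorem~\ref{thm:global} applies with
\[
\delta_1^2=\delta_2^2=3\Delta_{\cH}+C_{M,\lambda}\frac{\log(2k|\cH|/\beta)}{n}.
\]
\end{corollary}

Even without pre-training, polynomially many rounds suffice.

\begin{corollary}[No pre-training]\label{cor:scratch}
Let $q$ be the law of $\sqrt{1-\sigma^2}\,Y+\sigma\xi$, where $0<\sigma<1$, $|Y|\le R_0$, and $\xi\sim\cN(0,I_d)$ is independent of $Y$. Put $\Theta:=(R_0^2+d)/\sigma^4$, and take $b^{(0)}=0$ and $\lambda=1$. If $k\ge C\Theta^2/\gamma^2$, $\delta_1\le c\gamma/\sqrt k$ and $\delta_2\le c\gamma/k$, then $\min_{j<k}\TV(p^{(j)},q)\le\gamma$.
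\end{corollary}

The results of this section concern the continuous-time sampler. We do not claim that their dependence on $k$ or $n$ is optimal.

\newpage
\appendix
\paragraph{Appendix roadmap.}
Appendix~\ref{app:upper} proves the two lemmas of Section~\ref{sec:upper} and combines them by induction. Appendix~\ref{app:lower} constructs the examples of Section~\ref{sec:lower}. Appendix~\ref{app:global} proves the results of Section~\ref{sec:global} and is independent of the other two.

\section{Proof of the upper bound (Section~\ref{sec:upper})}\label{app:upper}

\paragraph{Notation and standard facts.}
Let $(\cF_t)$ be the filtration of $Z$. For a drift $v$ and $t<1$, put
\[
N^v_t:=\int_0^tv_s\cdot\dd B_s,\qquad
\cA_t(v)^2:=\int_0^t|v_s|^2\dd s,\qquad
\cE^v_t:=\exp\big(N_t^v-\tfrac12\cA_t(v)^2\big),
\]
and $S_t(v):=\sup_{s\le t}|N^v_s|+\cA_t(v)$. Values at $t=1$ are limits, and $\cE^v_1=0$ on $\{\cA(v)=\infty\}$. The functional $S$ is even and subadditive.

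For $t<1$, the density of $F^\nu$ on $\cF_t$ with respect to Wiener measure is $\nu_t(Z_t)$ divided by the $\cN(0,tI_d)$ density at $Z_t$. Consequently,
\begin{equation}\label{eq:ratio}
\frac{\dd F^p}{\dd Q}\Big|_{\cF_t}=\frac{p_t}{q_t}(Z_t)=\cE_t^{\,b^p-b^q}.
\end{equation}
We extend $F^\nu$ and $\nu_t$ linearly to signed measures.

By Girsanov's theorem \cite[Chapter~7]{ls}, the sampler with drift $b^q+v$, restricted to paths that have not exploded by time $t<1$, has density $\cE^v_t$ with respect to $Q$ on $\cF_t$. Stop when $\cA_t(v)$ reaches a fixed level, let $t\to1$ using uniform integrability, and then let the level increase. This gives
\begin{equation}\label{eq:girsanov}
\Out(b^q+v)(A)\ge\E[\cE_1^v;\,Z_1\in A]\qquad\text{for all Borel }A .
\end{equation}

For a continuous martingale $X$ on $[0,1)$, let $T(X):=\sup_t|X_t-X_0|+\langle X\rangle_1^{1/2}$. This functional is subadditive. The inequalities of Doob, Burkholder, and Burkholder--Davis--Gundy \cite{burk73,burk88} give
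\begin{align}
\|T(X)\|_{L^r}&\le Cr^*\sup_t\|X_t\|_{L^r} &&(r>1),\label{eq:strong}\\
Q(T(X)>s)&\le Cs^{-1}\sup_t\E|X_t| &&(s>0),\label{eq:weak}\\
\|T(X)\|_{L^r}&\le Cr\,\|\langle X\rangle_1^{1/2}\|_{L^r} &&(r\ge1).\label{eq:bdg}
\end{align}
Let $\tau\le1$ be the first time at which $\cA_t(v)$ reaches $1$, with $\tau=1$ if there is none. Then $\min\{1,S(v)\}\le S_\tau(v)$ and $\cA_\tau(v)=\min\{1,\cA(v)\}$. So \eqref{eq:bdg} gives
\begin{equation}\label{eq:SM}
\E\min\{1,S(v)\}^r\le(Cr)^r\cM_r(v)\qquad(r\ge1).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cancel}}
\begin{proof}
We localize each of four samplers to $G$ and then compare their densities.

\proofstep{Step 1: Localization.}
Suppose $S(v)<2$ on $G$. By \eqref{eq:girsanov},
\[
\nu^v(A):=\Out(b^q+v)(A)-\E[\cE^v_1\one_G;\,Z_1\in A]
\]
is a nonnegative measure. Let $\tau:=\inf\{t:S_t(v)\ge2\}\wedge1$. The martingale $\cE^v_{t\wedge\tau}$ is bounded by $e^2$, and $\tau=1$ on $G$. Hence
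\[
|\nu^v|=1-\E[\cE^v_\tau;G]=\E[\cE^v_\tau;G^c]\le e^2Q(G^c).
\]

\proofstep{Step 2: The second difference.}
Apply Step 1 to $v=u+\zeta$, $u+w$, $w$ and $0$, with signs $+,-,+,-$. The two middle output laws cancel by hypothesis. This gives the stated decomposition, with $|\nu|\le4e^2Q(G^c)$ and
\[
D=\one_G\big(\cE_1^{u+\zeta}-\cE_1^{u+w}+\cE_1^w-1\big).
\]
Write $I(u,v):=\int_0^1u_t\cdot v_t\,\dd t$. On $G$ we have $\cE_1^{u+v}=\cE_1^u\cE_1^ve^{-I(u,v)}$ for $v\in\{w,\zeta\}$, so
\[
D=\cE_1^u\big(\cE_1^\zeta e^{-I(u,\zeta)}-1\big)-(\cE_1^u-1)(\cE_1^w-1)+\cE_1^u\cE_1^w\big(1-e^{-I(u,w)}\big).
\]
Also on $G$, $|\log\cE^v_1|\le S(v)<1$ for $v\in\{u,w,\zeta\}$, and $|I(u,v)|\le S(u)S(v)$. The first term is therefore at most $CS(\zeta)$ in absolute value, and the other two are at most $CS(u)S(w)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:back}}
\begin{proof}
Let $w:=b^p-b^q$ and $L_t:=\cE^w_t$. By \eqref{eq:ratio}, $L=X+V$, where
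\[
X_t:=\E[U(Z_1)\mid\cF_t]+1,\qquad V_t:=\frac{\nu_t}{q_t}(Z_t).
\]
Both are continuous martingales. Since $V_t$ is the density of $F^\nu$ on $\cF_t$, we have $\E|V_t|\le|\nu|$.

Suppose $T(L)\le1/2$. Then $L\ge1/2$, and $\dd N^w=\dd L/L$ gives $\cA(w)\le2\langle L\rangle_1^{1/2}$. Moreover,
\[
|N^w_t|\le|\log L_t|+\tfrac12\cA(w)^2\le2|L_t-1|+\langle L\rangle_1^{1/2}.
\]
Thus $S(w)\le3T(L)$. If instead $T(L)>1/2$, then $3T(L)/\theta>1$. In both cases,
\[
\min\Big\{1,\frac{S(w)}\theta\Big\}\le\min\Big\{1,\frac{3T(L)}\theta\Big\}
\le\max\Big\{\frac{6T(X)}\theta,\ \min\Big\{1,\frac{6T(V)}\theta\Big\}\Big\}.
\]
Applying \eqref{eq:strong} to $X-1$ gives $\|T(X)\|_{L^r}\le Cr^*\|U\|_{L^r(q)}$. By \eqref{eq:weak},
\[
\E\min\Big\{1,\frac{6T(V)}\theta\Big\}^r\le\int_0^1rs^{r-1}\frac{C|\nu|}{\theta s}\,\dd s=\frac{r}{r-1}\cdot\frac{C|\nu|}{\theta}.
\]
Adding the two contributions proves the lemma.
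\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put $K:=k+1$ and $\theta:=c_0/K^2$, where $c_0\in(0,1]$ is a universal constant chosen in Step 3.

\proofstep{Step 1: Decomposing the drifts.}
For $j\ge0$, define
\[
w_j:=b^{p^{(j)}}-b^q=-h^{(j+1)},\qquad u_j:=b^{(j)}-b^{p^{(j)}},
\]
and set $u_{-1}=w_{-1}=0$. By \eqref{eq:iter}, for $0\le j\le k$,
\[
b^{(j)}=b^q+u_j+w_j=b^q+u_{j-1}+\zeta_j,\qquad\text{hence}\qquad u_{j-1}=\sum_{0\le i<j}(\zeta_i-w_i).
\]
For $j\ge1$, the drifts $b^q+u_{j-1}+w_{j-1}$ and $b^q+w_{j-1}$ both have output $p^{(j-1)}$. For $j=0$ they coincide. So the triple $(u_{j-1},w_{j-1},\zeta_j)$ satisfies the first hypothesis of Lemma~\ref{lem:cancel}.

\proofstep{Step 2: A common random scale.}
Let
\[
x_i:=\min\{1,S(w_i)/\theta\},\qquad y_i:=\min\{1,S(\zeta_i)/\theta^2\},
\]
and define
\[
\Lambda_j:=\max\Big(\{y_i^{1/(i+1)}:0\le i\le j\}\cup\{x_i^{1/(i+1)}:0\le i<j\}\Big),\qquad \ell_j:=\E\Lambda_j^K .
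\]
On $G_j:=\{\Lambda_j<1\}$ none of these truncations is active, so
\[
S(\zeta_j)\le\theta^2\Lambda_j^{j+1},\qquad S(w_{j-1})\le\theta\Lambda_j^{j},\qquad S(u_{j-1})\le2K\theta\Lambda_j .
\]
All three quantities are less than $1$, and $Q(G_j^c)\le\ell_j$. Lemma~\ref{lem:cancel} gives $p^{(j)}-q=U_jq+\nu_j$, with $|D|\le CK\theta^2\Lambda_j^{j+1}$. Since $(j+1)r_j=K$ and $r_j\ge1$, Jensen's inequality yields
\begin{equation}\label{eq:Uj}
\|U_j\|_{L^{r_j}(q)}^{r_j}\le(CK\theta^2)^{r_j}\ell_j,\qquad|\nu_j|\le C\ell_j .
\end{equation}

\proofstep{Step 3: The recursion.}
For $j<k$ we have $r_j>1$ and $r_j^*\le K$. Lemma~\ref{lem:back} and \eqref{eq:Uj} give
\begin{equation}\label{eq:xj}
\E x_j^{r_j}\le\Big[(CK^2\theta)^{r_j}+\frac{CK}{\theta}\Big]\ell_j\le C_1K^3\ell_j,
\end{equation}
where we choose $c_0$ so that $CK^2\theta\le1$, and $C_1\ge1$ is universal. By definition, $\Lambda_0^K=y_0^{r_0}$ and
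\[
\Lambda_{j+1}^K\le\Lambda_j^K+x_j^{r_j}+y_{j+1}^{r_{j+1}}.
\]
Hence $\ell_{j+1}\le2C_1K^3\ell_j+\E y_{j+1}^{r_{j+1}}$. By \eqref{eq:SM},
\[
\E y_i^{r_i}\le(Cr_i/\theta^2)^{r_i}\cM_{r_i}(\zeta_i)\le(CK^5)^K\cM_{r_i}(\zeta_i).
\]
It follows that
\begin{equation}\label{eq:ellj}
\ell_j\le(CK)^{3j+5K}\sum_{i=0}^j\cM_{r_i}(\zeta_i),\qquad0\le j\le k.
\end{equation}

\proofstep{Step 4: The last round.}
Since $r_k=1$, \eqref{eq:Uj} gives $|p^{(k)}-q|\le\|U_k\|_{L^1(q)}+|\nu_k|\le C\ell_k$. The theorem follows from \eqref{eq:ellj}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:upper}}
\begin{proof}
We use $\cM_r(v)\le\|v\|_s^s$ for $1\le s\le r$, and $\cM_r(v+v')\le2^r(\cM_r(v)+\cM_r(v'))$. In particular, $\cM_r(v)\le\|v\|_2$ for all $r\ge1$.

(a) Apply Theorem~\ref{thm:upper} with $\cM_{k+1}(\zeta_0)\le\varepsilon^{\min\{k+1,m\}}$ and $\cM_{r_j}(\zeta_j)\le\delta$.

(b) Let $\Sigma_j:=\sum_{i\le j}\cM_{r_i}(\zeta_i)$. For $1\le j\le k$, \eqref{eq:xj} and \eqref{eq:ellj} give $\cM_{r_{j-1}}(h^{(j)})\le\E x_{j-1}^{r_{j-1}}\le C_k\Sigma_{j-1}$. By Jensen's inequality,
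\[
\cM_{r_j}(\zeta_j')\le(\varepsilon^{k+1})^{\frac1{j+1}}(C_k\Sigma_{j-1})^{\frac j{j+1}}\le\varepsilon^{k+1}+C_k\Sigma_{j-1}.
\]
Thus $\Sigma_j\le C_k(\Sigma_{j-1}+\varepsilon^{k+1}+\delta)$, and induction gives the claim.

(c) Write $\zeta_0=(b-b^p)+(\widehat h-b^q+b^p)$. Since $Q\le\Gamma F^p$, we have $\cM_{k+1}(\zeta_0)\le2^{k+1}(\Gamma\varepsilon^{k+1}+\delta)$.

(d) The theorem gives $\TV(p^{(k)},q)\le(Ck^9\varepsilon)^{k+1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: Matching lower bound}\label{app:lower}
\begin{proof}
We use that $\TV(\cN(x,I),\cN(0,I))=2\Phi(|x|/2)-1$, where $\Phi$ is the standard normal distribution function. This is strictly increasing in $|x|$, tends to $1$, and is at least $\min\{|x|,1\}/3$.

\proofstep{Step 1: A planar example.}
Identify $\R^2$ with $\mathbb C$ and let $q=\cN(0,I_2)$. Then $Q$ is Wiener measure, and the exact drift for $\cN(x,I_2)$ is the constant $x$. For $\omega>0$ and $x_0\in\mathbb C$, take the pre-trained drift
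\[
g^{(0)}_t(z):=i\omega z+e^{-i\omega(1-t)}x_0 .
\]
It satisfies $\|g^{(0)}\|_2^2=\omega^2+|x_0|^2$ and $|x_0|\le\|g^{(0)}\|_m\le|x_0|+C_m\omega$. For a constant $y\in\mathbb C$, the sampler with drift $g^{(0)}+y$ ends at
\[
Z_1=x_0+\kappa y+\int_0^1e^{i\omega(1-t)}\dd B_t\sim\cN(x_0+\kappa y,I_2),\qquad\kappa:=\int_0^1e^{i\omega s}\dd s .
\]
By induction, the $j$-th iterate $g^{(j)}$ has output $\cN(x_j,I_2)$, where
\[
g^{(j+1)}=g^{(j)}-x_j,\qquad x_{j+1}=(1-\kappa)x_j .
\]
With guidance weight $s$, the factor $1-\kappa$ becomes $1-s\kappa$.

For $\omega=\pi$ we have $\kappa=2i/\pi$ and $|1-s\kappa|^2=1+4s^2/\pi^2$. Taking $x_0\ne0$ small proves (b).

For $\omega\le1$ we have $|1-\kappa|\ge\operatorname{Im}\kappa=(1-\cos\omega)/\omega\ge\omega/3$. Take $\omega=x_0=\varepsilon/(1+C_m)$. Then $\|\zeta_0\|_m\le\varepsilon$ and $\TV(p^{(k)},q)\ge(\omega/3)^{k+1}$. This proves (a) for $m\ge k+1$.

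\proofstep{Step 2: A rare component.}
Now let $g^{(j)}$ and $x_j$ be the planar iterates for $\omega=\pi$ and $x_0=1$, so that $|x_j|\ge1$. Regard them as vectors in $\mathbb C\times\R$ with third coordinate zero, with $g^{(j)}$ depending only on the planar coordinates. Put $\alpha:=(\varepsilon/(2\|g^{(0)}\|_m))^m\le1/2$. For $R>0$, define
\[
q:=(1-\alpha)\cN(0,I_3)+\alpha\cN(Re_3,I_3),\qquad
\widetilde p^{(j)}:=(1-\alpha)\cN(0,I_3)+\alpha\cN(x_j+Re_3,I_3),
\]
\[
\chi_t(z):=\one\{z_3>Rt/2\},\qquad b^{(0)}:=b^q+\chi g^{(0)} .
\]
Realize $Q$ for all $R$ on one probability space by $Z_t=W_t+tHRe_3$, where $W$ is a Brownian motion and $H$ is an independent Bernoulli$(\alpha)$ variable. The planar part of $b^q$ vanishes, so the planar parts of $B$ and $W$ agree. Also, $\chi_t(Z_t)\ne H$ implies $|W_t\cdot e_3|\ge Rt/2$. Hence, almost surely, $\chi_t(Z_t)\to H$ for every $t>0$ as $R\to\infty$. By dominated convergence,
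\begin{equation}\label{eq:normlimit}
\|\zeta_0\|_m^m\to\alpha\|g^{(0)}\|_m^m=(\varepsilon/2)^m .
\end{equation}

Let $g$ be one of the drifts $g^{(j)}$ or one of the constants $x_j$. The planar part of $W$ is independent of $(H,W\cdot e_3)$, and $\cA((\chi-H)g)\to0$. Therefore
\begin{equation}\label{eq:Lg}
\cE_1^{\chi g}\to\Xi^g:=1-H+H\cE^g_1\quad\text{in probability}.
\end{equation}
Since $g$ is affine with bounded coefficients, $\E\,\Xi^g=1$.

\proofstep{Step 3: Decoupling.}
Let $a_j:=b^{(j)}-b^q$. We prove by induction that, as $R\to\infty$,
\begin{equation}\label{eq:decouple}
\cA(a_j-\chi g^{(j)})\to0\ \text{ in probability},\qquad \TV(p^{(j)},\widetilde p^{(j)})\to0 .
\end{equation}
The first assertion is trivial for $j=0$. Assume it for some $j$. By \eqref{eq:SM}, $S(a_j-\chi g^{(j)})\to0$ in probability. With \eqref{eq:Lg}, this gives $\cE^{a_j}_1\to\Xi^{g^{(j)}}$ in probability. Since $\E\,\cE^{a_j}_1\le1$, Scheff\'e's lemma gives convergence in $L^1$. Reweighting by $\Xi^{g^{(j)}}$ gives $Z_1$ the law $\widetilde p^{(j)}$. So \eqref{eq:girsanov} implies the second assertion for $j$.

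Next let $w_j:=b^{p^{(j)}}-b^q$, $L:=\cE^{w_j}$ and $Y:=\cE^{\chi x_j}$. Reweighting by $\Xi^{x_j}$ gives $Z$ the path law $F^{\widetilde p^{(j)}}$. Hence $\E[\Xi^{x_j}\mid\cF_t]=(\widetilde p^{(j)}_t/q_t)(Z_t)$. By \eqref{eq:ratio}, \eqref{eq:Lg} and Scheff\'e's lemma,
\[
\sup_t\E|L_t-Y_t|\le2\,\TV(p^{(j)},\widetilde p^{(j)})+\E|\Xi^{x_j}-Y_1|\to0 .
\]
By \eqref{eq:weak}, $T(L-Y)\to0$ in probability. We have $\dd(L-Y)=(Lw_j-Y\chi x_j)\cdot\dd B$ and
\[
L\,(w_j-\chi x_j)=(Lw_j-Y\chi x_j)-(L-Y)\chi x_j .
\]
Consequently,
\[
\cA(w_j-\chi x_j)\le\frac{(1+|x_j|)\,T(L-Y)}{\inf_tL_t}.
\]
The variables $\sup_t|\log Y_t|$ are tight in $R$, because $\cA(\chi x_j)\le|x_j|$. Since $\inf_tL_t\ge\inf_tY_t-T(L-Y)$, the right side tends to zero in probability. As $a_{j+1}=a_j-w_j$ and $g^{(j+1)}=g^{(j)}-x_j$, the first assertion holds for $j+1$.

\proofstep{Step 4: Conclusion.}
We have $\TV(\widetilde p^{(k)},q)=\alpha\,\TV(\cN(x_k,I_2),\cN(0,I_2))\ge\alpha/3$. By \eqref{eq:normlimit} and \eqref{eq:decouple}, for large $R$ we get $\|\zeta_0\|_m\le\varepsilon$ and $\TV(p^{(k)},q)\ge\alpha/4=c_m\varepsilon^m$. This proves (a) for $m<k+1$.
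\end{proof}

\section{Proof for the generalization to large errors (Section~\ref{sec:global})}\label{app:global}

\subsection{Proof of Lemma~\ref{lem:descent}}
\begin{proof}
Let $a:=b-b^q$, and let $\bar p_t$ be the marginals of the sampler. They solve $\partial_t\bar p=\frac12\Delta\bar p-\dv(\bar pb)$ in distributions. For a locally bounded drift, such a probability solution has a locally H\"older continuous, strictly positive density on $(0,1)\times\R^d$, with $\nabla\bar p\in L^2_{\mathrm{loc}}$ \cite[Chapters~6 and~8]{bkrs}. Then $\partial_t\bar p$ is locally in $L^2(H^{-1})$, which justifies the chain rule below.

\proofstep{Step 1: A bounded entropy.}
Put $\varrho:=\bar p_t/q_t$, so that $\eta=1/(1+\varrho)$. Define
\[
\phi(x):=\log2-x\log\Big(1+\frac1x\Big),\qquad\phi'(x)=\frac1{1+x}-\log\Big(1+\frac1x\Big),\qquad\phi''(x)=\frac1{x(1+x)^2}.
\]
The functions $\phi(x)$, $x\phi'(x)$ and $\phi'(x)^2/\phi''(x)$ have finite limits at $0$ and $\infty$, so they are bounded. Moreover,
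\begin{equation}\label{eq:phi}
\varrho\,\phi''(\varrho)\nabla\varrho=-\nabla\eta,\qquad
\phi''(\varrho)|\nabla\varrho|^2=\frac{|\nabla\eta|^2}{\eta(1-\eta)}\ge4|\nabla\eta|^2 .
\end{equation}
By Pinsker's inequality,
\begin{equation}\label{eq:Psi}
\Psi(t):=\int\phi(\varrho_t)\,q_t=\KL\Big(\bar p_t\,\Big\|\,\frac{\bar p_t+q_t}2\Big)\ge\tfrac12\TV(\bar p_t,q_t)^2 .
\end{equation}

\proofstep{Step 2: The localized identity.}
In Steps 2 and 3, $q$ denotes the function $(t,z)\mapsto q_t(z)$. Let $V_t(z):=z/t+\frac12\nabla\log q_t(z)$, so that $\partial_tq+\dv(qV)=0$. The equation for $\bar p$ becomes
\[
q\,(\partial_t\varrho+V\cdot\nabla\varrho)=\dv\big(\tfrac12q\nabla\varrho-q\varrho a\big).
\]
Let $\psi_n(z):=\psi(z/n)$, where $\psi$ is smooth, $0\le\psi\le1$, $\psi=1$ on the unit ball, and $\psi=0$ outside the ball of radius $2$. Multiply by $\psi_n^2\phi'(\varrho)$ and integrate over $[t_0,t_1]\times\R^d$, where $0<t_0<t_1<1$. With $A_n^2:=\iint\psi_n^2\phi''(\varrho)|\nabla\varrho|^2q$, \eqref{eq:phi} gives
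\begin{equation}\label{eq:local}
\Big[\int\psi_n^2\phi(\varrho)q\Big]_{t_0}^{t_1}+\tfrac12A_n^2
=-\iint\psi_n^2\,a\cdot\nabla\eta\;q
+\iint\nabla(\psi_n^2)\cdot\big(\phi(\varrho)V+\varrho\phi'(\varrho)a-\tfrac12\phi'(\varrho)\nabla\varrho\big)q .
\end{equation}

\proofstep{Step 3: Removing the cutoffs.}
We have $|\nabla\psi_n|\le C/n$ and $|z||\nabla\psi_n(z)|\le C\one\{|z|\ge n\}$. Also, $\|a\|_2<\infty$ and $\int|\nabla\log q_t|^2q_t\le d/(t(1-t))$. Hence the terms with $V$ and $a$ in the last integral of \eqref{eq:local} tend to zero. The term with $\nabla\varrho$ is at most $CA_n/n$, by Cauchy--Schwarz and the bound on $\phi'^2/\phi''$. The first term on the right is at most $\frac12\|a\|_2A_n$.

Since $\phi$ is bounded, it follows that $\limsup_nA_n\le C(1+\|a\|_2)$, uniformly in $t_0,t_1$. By \eqref{eq:phi} and Fatou's lemma, $\|\nabla\eta\|_2<\infty$. Letting $n\to\infty$ in \eqref{eq:local} gives
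\[
\Psi(t_1)-\Psi(t_0)+2\int_{t_0}^{t_1}\!\!\int|\nabla\eta|^2q\le-\int_{t_0}^{t_1}\!\!\int a\cdot\nabla\eta\;q .
\]

\proofstep{Step 4: The endpoints.}
As $t_0\to0$, Girsanov's theorem and Pinsker's inequality give $\TV(\bar p_{t_0},q_{t_0})\le\frac12\|a\one_{[0,t_0]}\|_2\to0$. Since $\phi$ is bounded and continuous with $\phi(1)=0$, we get $\Psi(t_0)\to0$. As $t_1\to1$, $\bar p_{t_1}\to\Out(b)$ and $q_{t_1}\to q$ weakly. Total variation is weakly lower semicontinuous, so \eqref{eq:Psi} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
\begin{proof}
Each round adds a bounded drift. By Girsanov's theorem, every $b^{(j)}$ therefore satisfies Assumption~\ref{assm}. Write $a_j:=b^{(j)}-b^q$ and $\tau_j:=\TV(p^{(j)},q)$.

\proofstep{Step 1: Smoothing as a change of metric.}
Since $\nabla$ is closed and densely defined, $\mathcal R:=(I+\lambda\nabla^*\nabla)^{-1}$ is self-adjoint on $\bL$, with $0\le\mathcal R\le I$ and $\nabla\mathcal Rg\in\mathcal D$ for all $g\in\bL$. For $v\in\mathcal D$,
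\begin{equation}\label{eq:riesz}
\langle v,\nabla\mathcal Rg\rangle_{\mathrm{div}}
=\langle\nabla^*v,\ \mathcal Rg+\lambda\nabla^*\nabla\mathcal Rg\rangle_{\bL}
=\langle\nabla^*v,g\rangle_{\bL}.
\end{equation}
Taking $v=\nabla\mathcal Rg$ gives
\begin{equation}\label{eq:rough}
\dn{\nabla\mathcal Rg}^2=\lambda^{-1}\langle g-\mathcal Rg,g\rangle_{\bL}\le\lambda^{-1}\|g\|_{\bL}^2 .
\end{equation}
If $\|\nabla g\|_2<\infty$, the right side of \eqref{eq:riesz} equals $\langle v,\nabla g\rangle$. The same choice of $v$ then gives the second part of
\begin{equation}\label{eq:smooth}
\langle v,\nabla\mathcal Rg\rangle_{\mathrm{div}}=\langle v,\nabla g\rangle,\qquad\dn{\nabla\mathcal Rg}\le\|\nabla g\|_2 .
\end{equation}

\proofstep{Step 2: The training errors.}
The excess cross-entropy is the average of $\KL(\mathrm{Bern}(\eta^{(j)})\|\mathrm{Bern}(\widehat\eta^{(j)}))$ under the density $\varpi(t)(q_t+\bar p_t^{(j)})/2$. Pinsker's inequality gives $\|\widehat\eta^{(j)}-\eta^{(j)}\|_{\bL}\le\delta_1$. The minimizer of $J_\lambda$ is $f_j:=\mathcal R\widehat\eta^{(j)}$, and
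\begin{equation}\label{eq:excess}
J_\lambda(f)-J_\lambda(f_j)=\|f-f_j\|_{\bL}^2+\lambda\|\nabla(f-f_j)\|_2^2 .
\end{equation}
Hence $\|\nabla(\widehat f^{(j)}-f_j)\|_2\le\delta_2/\sqrt\lambda$.

Fix $v,u\in\mathcal D$ with $\nabla^*u=0$; the main statement is the case $u=0$. Define $v_0:=v$ and $v_{j+1}:=v_j+2\nabla f_j\in\mathcal D$. For $j\le k$,
\[
\|a_j-u-v_j\|_2\le\Delta:=\|\zeta_0-u-v\|_2+2k\delta_2/\sqrt\lambda .
\]

\proofstep{Step 3: One round.}
Write $\eta=\eta^{(j)}$. By \eqref{eq:smooth}, Lemma~\ref{lem:descent}, and $\langle u,\nabla\eta\rangle=0$,
\begin{align*}
\dn{v_j+2\nabla\mathcal R\eta}^2
&\le\dn{v_j}^2+4\langle v_j,\nabla\eta\rangle+4\|\nabla\eta\|_2^2\\
&\le\dn{v_j}^2-2\tau_j^2+4\Delta\|\nabla\eta\|_2-4\|\nabla\eta\|_2^2\\
&\le\dn{v_j}^2-2\tau_j^2+\Delta^2 .
\end{align*}
By \eqref{eq:rough}, $v_{j+1}$ is within $2\delta_1/\sqrt\lambda$ of $v_j+2\nabla\mathcal R\eta$ in the norm $\dn\cdot$.

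\proofstep{Step 4: Telescoping.}
Let $E_j:=(\dn{v_j}^2+2\sum_{i<j}\tau_i^2)^{1/2}$. Step 3 and the triangle inequality give
\[
E_{j+1}\le(E_j^2+\Delta^2)^{1/2}+2\delta_1/\sqrt\lambda .
\]
The map $x\mapsto(x^2+\Delta^2)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. By induction,
\[
\Big(2\sum_{j<k}\tau_j^2\Big)^{1/2}\le E_k\le\big(\dn v^2+k\Delta^2\big)^{1/2}+2k\delta_1/\sqrt\lambda .
\]
Divide by $\sqrt k$ and take the infimum over $v$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sample}}
\begin{proof}
Constants here depend on $M$ and $\lambda$. Put $\iota:=\log(2k|\cH|/\beta)/n$. For $t\sim\varpi$, the loss in the smoothing step is $(f-\widehat\eta)^2+\lambda|\nabla f|^2/\varpi(t)$. Since $1/\varpi\le\pi/2$, this loss and the cross-entropy loss are bounded on the class.

Apply Bernstein's inequality to the loss difference of each pair $f,f'\in\cH$. Do so for the target half of the cross-entropy, for the smoothing loss with each of the $|\cH|$ possible classifiers, and, conditionally on the past, for the simulated half of the cross-entropy in each round. The first two families of events do not depend on the round. By a union bound, with probability at least $1-\beta$ each empirical mean is within $C(\sqrt{s\iota}+\iota)$ of its expectation, where $s$ is the second moment of that loss difference.

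Let $\operatorname{ex}(f)$ be the excess risk in a given step and round. Then $s\le C(\operatorname{ex}(f)+\operatorname{ex}(f'))$. For smoothing, this follows from \eqref{eq:excess}. For classification, it follows from Pinsker's inequality, because the loss is Lipschitz in the predicted probability on the class. Empirical optimality of $\widehat f$ now gives, for each $f'\in\cH$,
\[
\operatorname{ex}(\widehat f)-\operatorname{ex}(f')\le\tfrac12\big(\operatorname{ex}(\widehat f)+\operatorname{ex}(f')\big)+C\iota .
\]
Rearranging and minimizing over $f'$ proves the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:scratch}}
\begin{proof}
Put $\alpha:=\sqrt{1-\sigma^2}$ and $s_t:=1-\alpha^2t\ge\sigma^2$. Then $q_t$ is the law of $Z_t=t\alpha Y+\sqrt{ts_t}\,\xi$. Differentiating this Gaussian mixture gives
\[
\nabla\log q_t(z)=-\frac{\E[\xi\mid Z_t=z]}{\sqrt{ts_t}},\qquad
b_t^q(z)=\frac{\alpha\E[Y\mid Z_t=z]-\alpha^2z}{s_t},
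\]
\[
\dv b^q_t(z)=\frac{\alpha^2\operatorname{tr}\operatorname{Cov}(Y\mid Z_t=z)}{s_t^2}-\frac{\alpha^2d}{s_t}.
\]
Hence $|\dv b_t^q|\le\Theta$, $\|b_t^q\|_{L^4(q_t)}\le C\sqrt\Theta$, and $\|\nabla\log q_t\|_{L^4(q_t)}\le C\sqrt{\Theta/t}$. It follows that $\|b^q\|_2^2\le C\Theta$ and
\[
\int_0^1\big\|\dv b_t^q+b_t^q\cdot\nabla\log q_t\big\|_{L^2(q_t)}^2\frac{\dd t}{\varpi(t)}
\le C\Theta^2\int_0^1\frac{\sqrt{t(1-t)}}{t}\,\dd t\le C\Theta^2 .
\]
Integration by parts with the cutoffs $\psi_n$ shows that $b^q\in\mathcal D$ and that the left side equals $\|\nabla^*b^q\|_{\bL}^2$. Since $\zeta_0=-b^q$ and $\Theta\ge1$, we have $\dn{\zeta_0}\le C\Theta$. Apply Theorem~\ref{thm:global} with $v=\zeta_0$.
\end{proof}

\end{document}
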